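# Limits of Dimension Reduction for Average Treatment Effects under Double Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the propensity score and the outcome regressions each depend on a few covariates, either active set identifies the average treatment effect. We study how much can be gained from this structure. Let the two sets be known, have sizes $d_1$ and $d_2$, and share $q$ coordinates. Let the propensity score, the outcome regressions and the covariate density have Hölder orders $\alpha$, $\beta$ and $\gamma$, with $0<\gamma\le\alpha$. Under bounded outcomes, strict overlap and a density bounded away from zero on a cube, we show that root-$n$ estimation is possible when
$$S=\min\Big\{\frac{\alpha+\beta}{q},\ \frac{\alpha}{d_1}+\frac{\beta}{d_2}+\frac{\gamma}{\min(d_1,d_2)}\Big\}$$
exceeds $1/2$, and impossible when $S<1/2$. With a common smoothness $r$ and a common size $d>q$, the threshold is $r=\max(q/4,d/6)$, whereas any estimator that retains only one active set needs $r\ge d/4$. If also $q\le d/2$ and $r<d/6$, the minimax rate is $n^{-5r/(4r+d)}$ up to logarithmic factors.

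*JEL classification:* C13, C14, C21

## 1 Introduction

Nonparametric estimation of an average treatment effect (ATE) requires more smoothness as the number of controls grows. With $d$ continuous controls and nuisance functions of smoothness $r$, the usual rate conditions for double machine learning (Chernozhukov et al., 2018) hold when $r>d/2$. Higher-order estimators reach the root-$n$ rate when $r>d/4$ (Robins et al., 2008; Mukherjee, Newey and Robins, 2017), and no estimator does so when $r<d/4$ (Robins et al., 2009). Reducing the set of controls is therefore valuable.

Mei, Ouyang and Yang (2025), henceforth MOY, propose to find the covariates relevant to the treatment and to fit both nuisance functions on them. They also give a symmetric reduction based on the outcome, and describe the two options as "double sparsity". In their simulations both options are available, and the two active sets overlap without coinciding. This raises a question that the theory for a single adjustment set does not answer. When both nuisance functions are sparse, which dimension governs the problem, and does reducing to one active set lose anything?

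We answer this question for known active sets and Hölder nuisance functions, under the boundedness conditions of Assumption 1. The covariate density is unknown, and its assumed smoothness is positive and no greater than that of the propensity score. Theorem 2.1 locates the root-$n$ threshold at $S=1/2$. Suppose, for instance, that all three functions have smoothness $r$, and that both sets have size $d$ and share $q<d$ coordinates. The requirements are then as follows.

| Approach | Smoothness threshold for the root-$n$ rate |
|---|---|
| Rate conditions verified by MOY | $d/2$ |
| Best estimator that retains one active set | $d/4$ |
| Best estimator that retains both | $\max(q/4,\ d/6)$ |

Thus each reduction preserves identification but can destroy root-$n$ estimability. The gain from retaining both sets also has a limit: even if the sets are disjoint, root-$n$ estimation fails for $r<d/6$. In this balanced case, Theorem 2.4 gives the minimax exponent below the threshold on a range that includes every $q\le d/2$.

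The gain comes from the form of the doubly robust bias, which integrates the product of two nuisance errors against the covariate density. If the errors are functions of the same covariates, their oscillations can line up. If one of them oscillates in a coordinate that the other does not involve, the integral can be large only if the density oscillates too. Smoothness of the density then supplies a third small factor.

The two reductions go back to de Luna, Waernbaum and Richardson (2011), and Hahn (2004) studies how such exclusion restrictions affect the efficiency bound. Our results concern rates. The closest rate results are those of Robins et al. (2008, 2009), Newey and Robins (2018) and McClean et al. (2024), whose Hölder models place both nuisance functions on the same covariates. In those models, smoothness of the density does not move the root-$n$ threshold. Hou and Li (2026) study the role of design smoothness for a different target, the pointwise conditional effect.

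Several of our tools are borrowed. Fitting undersmoothed nuisance estimators on separate samples follows Newey and Robins (2018). Our projections are sparse grids in the sense of Smolyak (1963), and our truncation of a product across resolutions is of the kind used by Kerkyacharian and Picard (1996) and Robins et al. (2008). The one-field lower bound in Lemma B.7 is a version of that of Robins et al. (2009). Bumps whose squares sum to one, and comparison of mixtures over connected components, are also used by Aronow and Lopatto (2026). Our main technical contributions are the three-factor bias bound in Lemma B.3 and the multiscale prior in Lemma B.6.

Section 2 states the results, Section 3 constructs the estimators, and Section 4 concludes. Appendix A proves the main results from the lemmas in Appendix B.

**Notation.** The Hölder norm $\|\cdot\|_{C^\sigma}$ is the sum of the sup norms of the derivatives up to order $\lceil\sigma\rceil-1$ and the Hölder seminorms of those of top order. Integrals are Lebesgue integrals over unit cubes. We write $x\lesssim y$ if $x\le Cy$, $x\asymp y$ if $x\lesssim y\lesssim x$, and $x\preceq y$ if $x\le C(\log n)^Cy$. Constants depend only on the fixed parameters of the model and the estimator, and bounds are asserted for large $n$. A ratio with denominator $q=0$ is $+\infty$.

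## 2 Minimax Limits of Dimension Reduction

### 2.1 Model

Let $D\in\{0,1\}$ be the treatment and $Y=DY(1)+(1-D)Y(0)$ the outcome. The covariates $Z=(U,W,V)$ have density $f$ on a unit cube. Put
$$Z^{(1)}=(U,W),\qquad Z^{(2)}=(V,W),\qquad d_s=\dim Z^{(s)}\ge1,\qquad q=\dim W.$$
Any of the three blocks may be empty. Let $m(Z)=\Pr(D=1\mid Z)$ and $g_t(Z)=\mathbb E[Y(t)\mid Z]$. The target is $\psi=\mathbb E[g_1(Z)-g_0(Z)]$. Fix $\beta>0$, $0<\gamma\le\alpha$ and $C_0>2$.

**Assumption 1.**

1. The observations $(Y_i,D_i,Z_i)$, $i\le n$, are i.i.d., $(Y(0),Y(1))\perp D\mid Z$, and $|Y(t)|\le1$.
2. The function $m$ depends only on $Z^{(1)}$, and $g_0,g_1$ depend only on $Z^{(2)}$.
3. $C_0^{-1}\le f\le C_0$ and $C_0^{-1}\le m\le 1-C_0^{-1}$.
4. The norms $\|m\|_{C^\alpha}$, $\|g_0\|_{C^\beta}$, $\|g_1\|_{C^\beta}$ and $\|f\|_{C^\gamma}$ are at most $C_0$.

Part (2) combines the sparsity conditions behind Propositions 3.1 and A.1 of MOY, the latter in its conditional mean form. Each $Z^{(s)}$ is then a valid adjustment set. The shared block $W$ generally is not, because $U$ and $V$ may be dependent given $W$. The restriction $\gamma\le\alpha$ ensures that the covariate density in each treatment arm is $\gamma$-smooth.

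Let $\mathcal P$ be the class of laws satisfying Assumption 1, and define
$$\mathcal R_n=\inf_{\hat\psi}\sup_{P\in\mathcal P}\{\mathbb E_P(\hat\psi-\psi)^2\}^{1/2}.$$
Let $\mathcal R_n^{(s)}$ be the same quantity for estimators that use only $(Y_i,D_i,Z_i^{(s)})_{i\le n}$.

### 2.2 The Root-$n$ Threshold

Define
$$S=\min\Big\{\frac{\alpha+\beta}{q},\ \frac{\alpha}{d_1}+\frac{\beta}{d_2}+\frac{\gamma}{\min(d_1,d_2)}\Big\}$$
and the doubly robust score
$$\psi_i=g_1(Z_i)-g_0(Z_i)+\frac{D_i(Y_i-g_1(Z_i))}{m(Z_i)}-\frac{(1-D_i)(Y_i-g_0(Z_i))}{1-m(Z_i)}.$$

**Theorem 2.1.** *Consider the model of Assumption 1.*

1. *If $S>1/2$, Estimator I of Section 3.3 satisfies*
$$\sup_{P\in\mathcal P}\mathbb E_P\Big(\hat\psi-\frac1n\sum_{i=1}^n\psi_i\Big)^2=o(n^{-1}).$$
*Hence $\mathcal R_n\lesssim n^{-1/2}$, and $\sqrt n(\hat\psi-\psi)\overset{d}{\to}N(0,\operatorname{Var}\psi_i)$ for every $P\in\mathcal P$.*
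2. *If $S<1/2$, then $n^{-2S/(1+2S)}\preceq\mathcal R_n$. In particular, $\sqrt n\,\mathcal R_n$ diverges polynomially.*

The first term in $S$ is the classical obstruction, applied to the shared covariates. The second describes confounding that passes through the dependence between the two active sets. When the sets coincide, the condition reduces to the familiar $\alpha+\beta>d_1/2$. Estimator I needs the active sets, $C_0$ and an upper bound on the smoothness orders, but not the orders themselves.

**Remark 2.1.** The lower bounds remain valid if the active sets are unknown, or if independent irrelevant covariates are added. Conversely, if a selection rule recovers both sets with probability tending to one under $P$, the post-selection estimator equals ours with that probability and has the same normal limit. We impose no minimum signal condition and prove no selection result.

### 2.3 The Cost of Retaining One Active Set

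**Proposition 2.2.** *In the model of Assumption 1, let $S_1=(\alpha+\gamma)/d_1$ and $S_2=(\beta+\gamma)/d_2$. If $Z^{(s)}$ is a proper subvector of $Z$ and $S_s<1/2$, then $n^{-2S_s/(1+2S_s)}\preceq\mathcal R_n^{(s)}$.*

We call the model *balanced* if $\alpha=\beta=\gamma=r$ and $d_1=d_2=d$. The next corollary follows by substitution.

**Corollary 2.3.** *In the balanced model with $\max(q/4,d/6)<r<d/4$,*
$$\mathcal R_n\lesssim n^{-1/2},\qquad\text{whereas}\qquad n^{-4r/(4r+d)}\preceq\min\{\mathcal R_n^{(1)},\mathcal R_n^{(2)}\}.$$

For example, let $r=2$, $d=10$ and $q\le7$. The ATE is root-$n$ estimable, but after either reduction no estimator beats $n^{-4/9}$ by more than logarithmic factors. Remark 3.1 of MOY notes that additional covariates in the outcome regressions may improve efficiency. Corollary 2.3 shows that they can be necessary for the rate.

### 2.4 The Minimax Rate below the Threshold

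**Theorem 2.4.** *In the balanced model with $r<\max(q/4,d/6)$, let*
$$\kappa=\min\Big\{\frac{4r}{4r+q},\ \frac{5r}{4r+d}\Big\}<\frac12 .$$
*If $2q(1-\kappa)\le d$, then $n^{-\kappa}\preceq\mathcal R_n\preceq n^{-\kappa}$, and Estimator II of Section 3.3 attains the upper bound. In particular, for all $q\le d/2$ and $0<r<d/6$, the minimax rate is $n^{-5r/(4r+d)}$ up to logarithmic factors.*

For $q\le d/2$, this lower bound is stronger than the bound $n^{-6r/(6r+d)}$ from Theorem 2.1. The latter perturbs each nuisance function at one resolution. The sharp bound combines about $\log n$ resolutions, with signs chosen so that all but a small fraction of the local data configurations carry no information about the sign of the ATE.

### 2.5 Least Favorable Distributions

All our lower bounds use $Y(0)=0$ and $Y(1)\in\{-1,1\}$. Under a reference law $P_0$, let $Z$, $D$ and $Y(1)$ be independent and uniform. For $\theta=\pm1$, consider the density relative to $P_0$
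$$\ell_\theta=\{1+\phi(Z)\}\{1+(1-D)\eta(Z^{(1)})+\theta DYg(Z^{(2)})\}.\tag{2.1}$$
Suppose that $\phi$, $\eta$, $\phi\eta$, $g$ and $\phi g$ integrate to zero. Then (2.1) defines a probability law with
$$m=\frac1{2+\eta},\qquad f=(1+\phi)\Big(1+\frac\eta2\Big),\qquad g_1=\theta g,\qquad\psi=\frac\theta2\int(1+\phi)\eta g.\tag{2.2}$$
If $\|\eta\|_{C^\alpha}$, $\|g\|_{C^\beta}$ and $\|\phi\|_{C^\gamma}$ are below a small constant, this law belongs to $\mathcal P$ and $1/2\le\ell_\theta\le2$.

We draw the perturbations from the following random fields. Fix a nonzero $\zeta_0\in C_c^\infty(0,1)$ with values in $[0,1]$, and $\Phi\in C_c^\infty(\mathbb R^{d'})$ with $\sum_{\iota\in\mathbb Z^{d'}}\Phi^2(\cdot-\iota)=1$. For $x\in[0,1]^{d'}$ put $x^\circ_i=|2x_i-1|$, and designate one coordinate $x_*$. A *field of resolution $k$* is
$$F(x)=\sum_\iota\sigma_\iota\,\zeta(x)\,\Phi(k^{1/d'}x^\circ-\iota),\qquad\zeta(x)=\operatorname{sgn}(2x_*-1)\prod_i\zeta_0(x_i^\circ),\tag{2.3}$$
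where the $\sigma_\iota$ are independent fair signs. We call the coefficient of $\sigma_\iota$ a *bump*.

The field is smooth, and its derivatives of order $j$ are $O(k^{j/d'})$. It is odd under reflection of $x_*$ about $1/2$ and even under reflection of each other coordinate. Bumps are bounded by one in absolute value, and only boundedly many are nonzero at any point. Finally, $\mathbb EF(x)^2=\zeta(x)^2$ at every resolution.

## 3 Estimating Average Treatment Effects with Both Active Sets

We describe the estimation of $\mu=\mathbb E[Y(1)]$. Replacing $(D,m,g_1)$ by $(1-D,1-m,g_0)$ handles $\mathbb E[Y(0)]$, and $\hat\psi$ is the difference of the two estimates.

### 3.1 Set-Up and Projections

Put $\omega=fm$, $(t_1,R_1,\alpha_1)=(1/m,1,\alpha)$ and $(t_2,R_2,\alpha_2)=(g_1,DY,\beta)$. For every integrable $\varphi$,
$$\mathbb E[D\varphi(Z)]=\int\omega\varphi,\qquad\mathbb E[R_s\varphi(Z)]=\int\omega t_s\varphi,\qquad\mu=\int\omega t_1t_2.\tag{3.1}$$
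Here $C_0^{-2}\le\omega\le C_0$, $|R_s|\le1$, $f\le C_0$, and the norms $\|\omega\|_{C^\gamma}$ and $\|t_s\|_{C^{\alpha_s}}$ are bounded. The upper bounds use only these facts, which are symmetric in $s$. For the upper bounds we therefore relabel so that $d_1\le d_2$. Let $\omega_s$ be the marginal of $\omega$ on $Z^{(s)}$.

Fix an integer $\nu\ge\max(\alpha,\beta)$. On side $s=1$ we use polynomials of degree at most $2\nu$ in each coordinate, and on side $s=2$ of degree at most $\nu$. We suppress $s$ in the following operators.

Let $Q_j$ be the Lebesgue orthogonal projection, acting on $W$, onto piecewise polynomials on dyadic cubes of side $2^{-j}$. Let $A_j$ be the analogous projection acting on the other coordinates of $Z^{(s)}$. A projection acting on an empty block is the identity, except that $A_j=0$ whenever $j<0$. Define $\Pi_j=A_jQ_j$ and
$$\Gamma_L=\Pi_L+\sum_{j>L}A_{u(j)}(Q_j-Q_{j-1}),\qquad u(j)=\Big\lfloor\frac{Ld_s-jq}{d_s-q}\Big\rfloor.\tag{3.2}$$
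If $d_s=q$, set $u(j)=-1$. If $q=0$, the sum vanishes. Thus $\Gamma_L$ resolves $W$ more finely at the expense of the other coordinates.

There are $O(L)$ nonzero summands in (3.2), and they are mutually orthogonal projections. Each is bounded on $L^\infty$ and has a kernel with diagonal $O(2^{Ld_s})$. Hence $\Gamma_L$ is an orthogonal projection that commutes with every $Q_j$, and for $L\lesssim\log n$,
$$\|\Gamma_L\varphi\|_\infty\preceq\|\varphi\|_\infty,\qquad\sup_z\Gamma_L(z,z)\preceq2^{Ld_s}.\tag{3.3}$$

### 3.2 Pilot Estimators and Corrections

Reserve $n_0=\lceil n/\sqrt{\log n}\rceil$ observations for training. From them, draw $O(\log^2n)$ disjoint folds whose sizes are independent Poisson variables with mean $N=n/\log^3n$. If the training observations run out, set $\hat\mu=0$. For a fold, a projection $\Pi$ on side $s$ and a function $X$ of one observation, put
$$\hat\Pi[X]=\frac1N\sum_{i\in\text{fold}}\Pi(\cdot,Z_i^{(s)})X_i .$$

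Choose $k\in[\sqrt n,\ n/\log^4n]$, and let $L_s=\lfloor(\log_2k)/d_s\rfloor$ and $h_s=2^{-L_s}$. We call the dyadic cubes of side $h_s$ *cells*. Starting from zero, run each of the recursions
$$\hat p\leftarrow\hat p+C_0^{-1}\hat\Pi_{L_s}[R_s-D\hat p],\qquad\hat\chi\leftarrow\hat\chi+C_0^{-1}\big(1-\hat\Pi_{L_s}[D\hat\chi]\big)\tag{3.4}$$
for $\lceil\log^2n\rceil$ steps, with a new fold for every update. The outputs $\hat p_s$ and $\hat\chi_s$ estimate $t_s$ and $1/\omega_s$. The recursions avoid the bias that comes from inverting an estimated Gram matrix.

For $L_s\le L\lesssim\log n$, use one more fold to form
$$\hat t_{s,L}=\hat p_s+\hat\Gamma_L[\hat\chi_s(R_s-D\hat p_s)].\tag{3.5}$$

Below the threshold we need a further correction on side 1. Put $\Delta_0=\Pi_{L_1}$ and $\Delta_j=\Pi_{L_1+j}-\Pi_{L_1+j-1}$ for $j\ge1$. With new independent copies $\hat p_1',\hat\chi_1',\hat\chi_1''$ of the pilots, define
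$$\hat T_L=\sum_{j=0}^{L-L_1}\hat\Delta_j[\hat\chi_1'(R_1-D\hat p_1')]\cdot\big(1-\hat\Pi_{L-j}[D\hat\chi_1'']\big).\tag{3.6}$$
All the first factors use one new fold, and all the second factors use another.

### 3.3 Summary of the Procedure

1. **Estimator I.** Take $k=ne^{-\sqrt{\log n}}$, $\hat t_1=\hat t_{1,L_1}$ and $\hat t_2=\hat p_2$.
2. **Estimator II (balanced model).** Take $k=n/\log^4n$, choose $L$ with $2^{Ld}\asymp n^{2-2\kappa}$, and set $\hat t_1=\hat t_{1,L}+\Gamma_L\hat T_L$ and $\hat t_2=\hat t_{2,L_2}$.
3. **Evaluate.** In either case, report
$$\hat\mu=\frac1{n-n_0}\sum_{i>n_0}\big\{R_{1i}\hat t_2(Z_i)+R_{2i}\hat t_1(Z_i)-D_i\hat t_1(Z_i)\hat t_2(Z_i)\big\}.\tag{3.7}$$

## 4 Conclusion

Under Assumption 1, the root-$n$ threshold depends on both active sets, their intersection and the smoothness of the covariate density. In the balanced model with distinct active sets, retaining both lowers the threshold from $d/4$ to $\max(q/4,d/6)$, and no estimator can lower it further.

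We have not settled root-$n$ estimability at $S=1/2$, the case $\gamma>\alpha$, or the exact exponent below the threshold outside the range of Theorem 2.4. Our estimators are designed to establish rates, and we make no claim about their efficiency within $\mathcal P$ or their finite-sample performance.

## References

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

de Luna, X., I. Waernbaum and T. S. Richardson (2011). Covariate selection for the nonparametric estimation of an average treatment effect. *Biometrika* 98, 861–875.

Hahn, J. (2004). Functional restriction and efficiency in causal inference. *Review of Economics and Statistics* 86, 73–76.

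Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24, 485–507.

McClean, A., S. Balakrishnan, E. H. Kennedy and L. Wasserman (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Mei, J., F. Ouyang and T. T. Yang (2025). Dimension reduction for conditional density estimation with applications to high-dimensional causal inference. arXiv:2507.22312.

Mukherjee, R., W. K. Newey and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

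Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR* 148, 1042–1045.

## Appendix A: Main Proofs

The total size of the folds is Poisson with mean $o(n_0)$, so it exceeds $n_0$ with exponentially small probability. On that event $\hat\mu=0$, and the scores are bounded. We may therefore analyze the estimators as if the training sample were unlimited. The folds are then independent Poisson processes, independent of the evaluation sample. The quantities $B_s$, $M_s$ and $v_s$ are defined in Lemma B.5.

**Proof of Theorem 2.1.** (1) For Estimator I, Lemmas B.1 and B.2 give
$$B_1=(I-\Gamma_{L_1})t_1+\Gamma_{L_1}[\xi_1e_1],\qquad B_2=e_2,\qquad v_s\preceq n^{-1},\qquad M_s\preceq e^{-\sqrt{\log n}}.$$
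For $j\ge L_2$ we have $(I-Q_j)e_2=(I-Q_j)t_2$, so $B_2$ satisfies (B.2). Also $L_1\ge L_2$ and $\|\Gamma_{L_1}[\xi_1e_1]\|_\infty\preceq h_1^{\alpha_1+\gamma}$. By Lemma B.3(2),
$$\Big|\int\omega B_1B_2\Big|\preceq k^{-(\alpha_1+\alpha_2)/q}+k^{-(\alpha_1+\gamma)/d_1-\alpha_2/d_2}\lesssim k^{-S}.$$
Since $k=n^{1-o(1)}$ and $S>1/2$, every term in Lemma B.5 is $o(n^{-1})$, uniformly over $\mathcal P$. Replacing the average of the true scores over the evaluation sample by their average over the full sample costs $O((n-n_0)^{-1}-n^{-1})=o(n^{-1})$ in mean square. Subtracting the two arms proves the expansion, and the central limit theorem gives the normal limit.

(2) Suppose first that $\sigma=(\alpha+\beta)/q<1/2$. Let $F$ be a field on $W$ of resolution $K=n^{2/(1+2\sigma)}$. In (2.1), take
$$\phi=0,\qquad\eta=aF,\qquad g=bF,\qquad a=K^{-\alpha/q}/\log n,\qquad b=K^{-\beta/q}/\log^6n.$$
The Hölder norms tend to zero and $\int F=0$. Lemma B.7 yields
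$$n^{-2\sigma/(1+2\sigma)}\preceq\mathcal R_n\qquad\text{whenever }\sigma=(\alpha+\beta)/q<1/2.\tag{A.1}$$
This proves the claim if $S=(\alpha+\beta)/q$. Otherwise $S<(\alpha+\beta)/q$, which forces $q<\max(d_1,d_2)$. Apply Lemma B.6 with $J=0$ and $k_0=K=n^{2/(1+2S)}$. Then $\epsilon_0=K^{-S}=\sqrt K/n=n^{-2S/(1+2S)}$, as required. $\square$

**Proof of Proposition 2.2.** Let $F$ be a field on $Z^{(s)}$ of resolution $K=n^{2/(1+2S_s)}$. Fix a nonzero smooth function $\varphi_*$ of one discarded coordinate, with integral zero and sufficiently small Hölder norms. Put $\lambda=K^{-\gamma/d_s}/\log^6n$ and $\phi=\lambda F\varphi_*$.

For $s=1$, take $g=\varphi_*$ and $\eta=aF$, with $a=K^{-\alpha/d_1}/\log n$, and let $b=\lambda\int\varphi_*^2$. For $s=2$, take $\eta=\varphi_*$ and $g=bF$, with $b=K^{-\beta/d_2}/\log n$, and let $a=\lambda\int\varphi_*^2$.

In both cases the conditions of Section 2.5 hold, and $\psi=\frac\theta2ab\int F^2$. Integrating (2.1) over the discarded coordinates gives the density $1+(1-D)aF+\theta DYbF$. Lemma B.7 applies with $\sigma=S_s$. $\square$

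**Proof of Theorem 2.4.** *Upper bound.* Let $K=2^{Ld}\asymp n^{2-2\kappa}$. The hypotheses give $n\le K\le n^2$ and $K^{q/d}\lesssim n$. By Lemmas B.2 and B.4,
$$B_1=(I-\Gamma_L)t_1+\varrho,\qquad\|\varrho\|_\infty\preceq(nK)^{-r/d},\qquad B_2=(I-\Gamma_{L_2})t_2+\Gamma_{L_2}[\xi_2e_2],$$
where $\varrho=\Gamma_L[\xi_1e_1-\mathbb E\hat T_L]$. The same lemmas give
$$v_1\preceq K/n^2,\qquad M_1\preceq K/n,\qquad v_2\preceq1/n,\qquad M_2\preceq1.$$
All variance terms in Lemma B.5 are therefore $\preceq K/n^2\asymp n^{-2\kappa}$.

The operator $\Gamma_{L_2}$ commutes with $Q_j$, and both $t_2$ and $\xi_2e_2$ have bounded $C^r$ norm on each cell. Hence $B_2$ satisfies (B.2), and Lemma B.3(2) gives
$$\Big|\int\omega B_2(I-\Gamma_L)t_1\Big|\preceq K^{-2r/q}+(nK^2)^{-r/d}.$$
By Lemma B.3(1) and the bound $\|\xi_2e_2\|_\infty\lesssim h_2^{2r}$,
$$\Big\|\int\omega B_2\,dv\Big\|_\infty\preceq n^{-r/q}+n^{-2r/d}\lesssim K^{-r/d}.$$
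Since $\varrho$ does not depend on $V$, it follows that $|\int\omega\varrho B_2|\preceq(nK^2)^{-r/d}$. Finally, $\kappa\le4r/(4r+q)$ gives $K^{-2r/q}\lesssim n^{-\kappa}$, and $\kappa\le5r/(4r+d)$ gives $(nK^2)^{-r/d}\lesssim n^{-\kappa}$. The average of the true scores has variance $O(1/n)$, so Lemma B.5 proves the bound.

*Lower bound.* If $\kappa=4r/(4r+q)$, use (A.1). Otherwise $\kappa=5r/(4r+d)$ and $q<d$. Apply Lemma B.6 with $k_0=n\log^5n$ and $K=2^Jk_0\asymp n^{2-2\kappa}$. Then $K^{q/d}\lesssim k_0$ and
$$\epsilon_0=(k_0K^2)^{-r/d}\asymp n^{-\kappa}(\log n)^{-5r/d},$$
so the conditions of the lemma hold.

If $q\le d/2$ and $r<d/6$, then $2q(1-\kappa)\le d$ and $4r+5q\le4d$. The latter inequality gives $\kappa=5r/(4r+d)$, which proves the last assertion. $\square$

## Appendix B: Technical Lemmas

Lemmas B.1, B.2 and B.4 control the nuisance estimators. Lemma B.3 extracts the third small factor in the bias, and Lemma B.5 bounds the error of (3.7). Lemmas B.6 and B.7 give the lower bounds.

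Write $p_s=\mathbb E\hat p_s$, $\chi_s=\mathbb E\hat\chi_s$, $e_s=t_s-p_s$ and $\xi_s=1-\omega_s\chi_s$. Call a random function $X$ *local* if its restrictions to distinct cells are independent. Applying Cauchy–Schwarz on each cell shows that a local function satisfies
$$\operatorname{Var}\int\varphi X\lesssim k^{-1}\|\varphi\|_2^2\,\sup_z\operatorname{Var}X(z).\tag{B.1}$$

**Lemma B.1.** *The pilots $\hat p_s$ and $\hat\chi_s$ are local and have pointwise variances $O(k/N)$. Moreover, $\|e_s\|_\infty\lesssim h_s^{\alpha_s}$ and $\|\xi_s\|_\infty\lesssim h_s^\gamma$. In the balanced model, $e_s$, $\xi_s$ and $\xi_se_s$ have uniformly bounded $C^r$ norms on each cell.*

**Lemma B.2.** *The estimator (3.5) satisfies*
$$t_s-\mathbb E\hat t_{s,L}=(I-\Gamma_L)t_s+\Gamma_L[\xi_se_s],$$
*and this function has sup norm $\preceq h_s^{\alpha_s}$. Also $\operatorname{Var}\int\varphi\hat t_{s,L}\lesssim\|\varphi\|_2^2/N$ and $\sup_z\operatorname{Var}\hat t_{s,L}(z)\preceq2^{Ld_s}/n$.*

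**Lemma B.3.** *Let $L_2\le L\lesssim\log n$.*

1. *$\big\|\int\omega\,(I-\Gamma_L)t_2\,dv\big\|_\infty\preceq2^{-Ld_2\alpha_2/q}+2^{-L(\alpha_2+\gamma)}$.*
2. *Suppose a function $B$ of $Z^{(2)}$ satisfies, with the projections of side 2,*
$$\|B\|_\infty\preceq h_2^{\alpha_2},\qquad\|(I-Q_j)B\|_\infty\preceq2^{-j\alpha_2}\quad\text{uniformly in }j\ge L_2.\tag{B.2}$$
*Then*
$$\Big|\int\omega B\,(I-\Gamma_L)t_1\Big|\preceq2^{-Ld_1(\alpha_1+\alpha_2)/q}+2^{-L(\alpha_1+\gamma)}h_2^{\alpha_2}.$$

**Lemma B.4.** *For Estimator II, with $K=2^{Ld}$,*
$$\|\xi_1e_1-\mathbb E\hat T_L\|_\infty\preceq(nK)^{-r/d},\qquad\mathbb E\|\Gamma_L\hat T_L\|_2^2\preceq\frac Kn,\qquad\operatorname{Var}\int\varphi\,\Gamma_L\hat T_L\preceq\frac K{n^2}\|\varphi\|_2^2 .$$

**Lemma B.5.** *Let $\hat t_1$, $\hat t_2$ and the evaluation sample be independent. Put $B_s=t_s-\mathbb E\hat t_s$, $M_1=\mathbb E\|\hat t_1-t_1\|_2^2$ and $M_2=\sup_z\mathbb E(\hat t_2-t_2)^2(z)$. Suppose $\operatorname{Var}\int\varphi\hat t_s\le v_s\|\varphi\|_2^2$ for all $\varphi$. If $\bar\mu$ denotes (3.7) with $t_s$ in place of $\hat t_s$, then*
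$$\mathbb E(\hat\mu-\bar\mu)^2\lesssim\Big(\int\omega B_1B_2\Big)^2+v_1M_2+v_2M_1+\frac{M_1+M_2+M_1M_2}{n}.$$

**Lemma B.6.** *Suppose $q<\max(d_1,d_2)$. Let $k_j=2^jk_0$ for $0\le j\le J$ and $K=k_J$, with $n\log^5n\le k_0\le K\le n^2$. Assume either that $J=0$, or that $d_1=d_2=d$ and $K^{q/d}\lesssim k_0$. Put*
$$\epsilon_0=\min_{j+l\le J}\ k_j^{-\alpha/d_1}\,k_l^{-\beta/d_2}\,\min\big(k_j^{-1/d_1},k_l^{-1/d_2}\big)^\gamma .$$
*If $n^{-1/2+c}\le\epsilon_0\lesssim\sqrt K/n$ for a fixed $c>0$, then $\mathcal R_n\gtrsim\epsilon_0/\log^7n$.*

**Lemma B.7.** *Let $0<\sigma<1/2$, and let $F$ be a field of resolution $K=n^{2/(1+2\sigma)}$ on some of the observed covariates. Let $a,b>0$ tend to zero, with $ab\asymp K^{-\sigma}/\log^7n$. Suppose that for every $\theta$ and every realization of $F$, there is a law in $\mathcal P$ with $\psi=\frac\theta2ab\int F^2$ under which an observation has density $1+(1-D)aF+\theta DYbF$ relative to $P_0$. Then every estimator based on $n$ such observations has worst-case root mean squared error $\gtrsim ab$.*

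**Proof of Lemma B.1.** Locality follows from the independence of a Poisson process on disjoint sets. The Poisson variance formula gives, for a fixed function $X$ of one observation,
$$\operatorname{Var}\int\varphi\,\hat\Pi[X]=N^{-1}\mathbb E\big[(\Pi\varphi)^2(Z^{(s)})X^2\big].\tag{B.3}$$

Fix a cell. On its polynomial space, the normalized $L^2$ norm is equivalent to the sup norm. The operator $\mathcal G\varphi=\Pi_{L_s}(\omega_s\varphi)$ is self-adjoint with spectrum in $[C_0^{-2},C_0]$. Thus $I-C_0^{-1}\mathcal G$ has norm at most $\rho=1-C_0^{-3}$.

Let $p^*$ be the $\omega_s$-weighted least squares polynomial approximation of $t_s$ on the cell. This approximation is bounded in sup norm and reproduces polynomials. Comparison with a Taylor polynomial therefore gives $\|t_s-p^*\|_\infty\lesssim h_s^{\alpha_s}$. By (3.1), each update in (3.4) multiplies $\mathbb E\hat p-p^*$ by $I-C_0^{-1}\mathcal G$. The means stay bounded, and after $\lceil\log^2n\rceil$ steps their distance from $p^*$ is smaller than any power of $1/n$.

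Let $x_i$ be the expected squared normalized norm of $\hat p-\mathbb E\hat p$ after $i$ steps. Summing (B.3) over an orthonormal basis gives
$$x_{i+1}\le\rho^2x_i+C(k/N)(1+x_i).$$
Since $x_0=0$ and $k/N\to0$, we obtain $x_i\lesssim k/N$. The same argument applies to $\hat\chi_s$, with target $1/\omega_s\in C^\gamma$.

In the balanced model, $p_s$ and $\chi_s$ differ from the Taylor polynomials of their targets by polynomials of size $O(h_s^r)$. The order-$j$ derivatives of these differences are $O(h_s^{r-j})$, so their $C^r$ norms on the cell are bounded. The last assertion follows by taking products. $\square$

**Proof of Lemma B.2.** Given the pilots, the mean of (3.5) is $\Gamma_LX$, where $X=\hat p_s+\hat\chi_s\omega_s(t_s-\hat p_s)$. By independence, $\mathbb EX=t_s-\xi_se_s$. This proves the identity. Its sup-norm bound follows from (3.3) and $(I-\Gamma_L)t_s=(I-\Gamma_L)(I-\Pi_L)t_s$.

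The function $X$ is local and has pointwise variance $O(k/N)$. The pilots are independent and have bounded pointwise second moments. Applying (B.1) to the conditional mean and (B.3) to the conditional variance gives
$$\operatorname{Var}\int\varphi\hat t_{s,L}\lesssim\|\Gamma_L\varphi\|_2^2/N.$$
For the pointwise bound, take $\varphi=\Gamma_L(z,\cdot)$ and use (3.3). $\square$

**Proof of Lemma B.3.** On side $s$, let $\tau_j=(Q_j-Q_{j-1})t_s$, so that $\|\tau_j\|_\infty\lesssim2^{-j\alpha_s}$. By (3.2),
$$(I-\Gamma_L)t_s=(I-A_L)Q_Lt_s+\sum_{j>L}(I-A_{u(j)})\tau_j,\tag{B.4}$$
with uniform convergence. The sum is absent if $q=0$. Put $\omega^{[j]}=(I-A_{u(j)})\omega$. Then $\|\omega^{[j]}\|_\infty\lesssim2^{-\gamma u(j)_+}$, where $x_+=\max(x,0)$. For $q\ge1$ and fixed $\sigma>0$,
$$\sum_{j>L}2^{-j\sigma-\gamma u(j)_+}\preceq2^{-L(\sigma+\gamma)}+2^{-Ld_s\sigma/q}.\tag{B.5}$$
Indeed, on $L<j\le Ld_s/q$ the exponent is affine in $j$ up to rounding, so the endpoint values dominate. The remaining terms form a geometric series.

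In both parts we multiply (B.4) by $\omega$ and first integrate over the coordinates on which the $A_j$ act. In part (2) these are the coordinates of $U$, which $B$ does not involve. Each $I-A_j$ is an orthogonal projection, so it can be applied to $\omega$ as well. The first term of (B.4) becomes the integral of
$$(I-A_L)\omega\cdot Q_L(I-A_L)t_s,$$
which is $O(2^{-L(\gamma+\alpha_s)})$. The $j$-th term becomes the integral of $\omega^{[j]}\tau_j$. Part (1) now follows from (B.5) with $\sigma=\alpha_2$.

In part (2), the first term contributes $\preceq2^{-L(\alpha_1+\gamma)}h_2^{\alpha_2}$. For the $j$-th term, let $Q'$ be the projection $Q_{j-1}$ of side 2, which has degree $\nu$. As a function of $W$, the product $(Q'\omega^{[j]})(Q'B)$ is a piecewise polynomial of level $j-1$ and degree at most $2\nu$. It is therefore orthogonal to $\tau_j$, and
$$\int\tau_j\omega^{[j]}B=\int\tau_j\big\{(I-Q')\omega^{[j]}\cdot B+Q'\omega^{[j]}\cdot(I-Q')B\big\}.$$
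Since $Q'$ commutes with $A_{u(j)}$, we have $\|(I-Q')\omega^{[j]}\|_\infty\lesssim2^{-j\gamma}$. By (B.2), the last integral is, in absolute value,
$$\preceq2^{-j(\alpha_1+\gamma)}h_2^{\alpha_2}+2^{-j(\alpha_1+\alpha_2)-\gamma u(j)_+}.$$
Sum over $j$, using (B.5) with $\sigma=\alpha_1+\alpha_2$ and the inequality $2^{-L}\le h_2$. $\square$

**Proof of Lemma B.4.** Drop the subscript 1 from $e$, $\xi$ and $h$. By independence,
$$\mathbb E\hat T_L=\sum_j\Delta_j[(1-\xi)e]\cdot\Pi_{L-j}\xi.$$
Since $\sum_j\Delta_j=\Pi_L$,
$$\xi e-\mathbb E\hat T_L=\xi\,(I-\Pi_L)e+\sum_j\Delta_je\cdot(I-\Pi_{L-j})\xi+\sum_j\Delta_j[\xi e]\cdot\Pi_{L-j}\xi .$$
Lemma B.1 gives $\|\Delta_je\|_\infty\lesssim h^r2^{-jr}$ and $\|(I-\Pi_{L-j})\xi\|_\infty\lesssim2^{-(L-j)r}$. The first two terms are thus $\preceq h^r2^{-Lr}\preceq(nK)^{-r/d}$. The third is $\preceq h^{3r}$, which obeys the same bound because $K\le n^2$.

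By (B.3) and Lemma B.1, the first factor in the $j$-th summand of (3.6) has pointwise second moment $\lesssim1+2^{(L_1+j)d}/N\lesssim2^{jd}$. Likewise, the second factor has pointwise second moment $\lesssim2^{(L-L_1-j)d}$. The factors are independent and there are $O(\log n)$ summands, so $\sup_z\mathbb E\hat T_L(z)^2\preceq K/n$. The function $\hat T_L$ is local. The remaining claims follow from (B.1), since $\Gamma_L$ is a self-adjoint contraction on $L^2$. $\square$

**Proof of Lemma B.5.** Put $\delta_s=\hat t_s-t_s$. The difference $\hat\mu-\bar\mu$ is the average over the evaluation sample of
$$(R_1-Dt_1)\delta_2+(R_2-Dt_2)\delta_1-D\delta_1\delta_2.$$
By (3.1), its mean given the training data is $-\int\omega\delta_1\delta_2$. Its expected conditional variance is $\lesssim(M_1+M_2+M_1M_2)/n$.

The variable $\int\omega\delta_1\delta_2$ has mean $\int\omega B_1B_2$. Given $\delta_1$, its variance is $\lesssim v_2\|\delta_1\|_2^2$. Its conditional mean is $-\int\omega\delta_1B_2$, which has variance $\lesssim v_1\|B_2\|_2^2\le v_1M_2$. Adding these bounds proves the lemma. $\square$

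**Proof of Lemma B.6.**

*Step 1: the priors.* Take independent fields $F_j$ on $Z^{(1)}$ and $G_l$ on $Z^{(2)}$, of resolutions $k_j$ and $k_l$, for $0\le j,l\le J$. All $F_j$ have one designated coordinate and all $G_l$ have a different one. This is possible because $q<\max(d_1,d_2)$. Let $\zeta_1,\zeta_2$ be the corresponding functions $\zeta$ in (2.3). Set
$$\epsilon=\frac{\epsilon_0}{\log^7n},\qquad a_j=\frac{k_j^{-\alpha/d_1}}{\log^2n},\qquad b_l=\frac{k_l^{-\beta/d_2}}{\log^2n},\qquad c_{jl}=\mathbf 1(j+l=J)-\mathbf 1(j+l=J-1),$$
and use (2.1) with
$$\eta=\sum_ja_jF_j,\qquad g=\sum_lb_lG_l,\qquad\phi=\sum_{j,l}\frac{\epsilon\,c_{jl}}{a_jb_l}F_jG_l .$$
The coefficients satisfy
$$\sum_{j,l}c_{jl}=1,\qquad\sum_jc_{jl}=0\quad(l<J),\qquad\sum_lc_{jl}=0\quad(j<J).\tag{B.6}$$

Each of $\eta$, $g$ and $\phi$ has $O(\log n)$ nonzero terms. By the definition of $\epsilon_0$, the norms $\|\eta\|_{C^\alpha}$, $\|g\|_{C^\beta}$ and $\|\phi\|_{C^\gamma}$ tend to zero. Each of $\phi,\eta,g,\phi\eta,\phi g,\eta g$ is odd in at least one designated coordinate. Hence all the laws belong to $\mathcal P$, and $\psi=\frac\theta2\int\phi\eta g$.

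By (B.6), the prior mean of $\theta\psi$ is $\frac\epsilon2\int\zeta_1^2\zeta_2^2\asymp\epsilon$. Call two points *$(1,j)$-linked* if some bump of $F_j$ is nonzero at both, and define *$(2,l)$-linked* using $G_l$. The points that are $(s,j)$-linked to a given point occupy volume $O(1/k_j)$. All points linked to it therefore occupy volume $O(1/k_0)$. The values of the bounded function $\phi\eta g$ at unlinked points are independent, so $\operatorname{Var}\psi\lesssim1/k_0=o(\epsilon^2)$. Thus, for a constant $c'>0$,
$$\theta\psi\ge c'\epsilon\quad\text{with prior probability tending to one.}\tag{B.7}$$

*Step 2: reduction to components.* Let $H^2$ be the squared Hellinger distance between the two mixture laws of the sample. The law of $(Z_i,D_i)_{i\le n}$ does not depend on $\theta$. Join two observations when their covariates are linked. For a connected component $\mathcal C$, put
$$\mathcal L_{\theta,\mathcal C}=\mathbb E_{\rm prior}\prod_{i\in\mathcal C}\ell_\theta(Y_i,D_i,Z_i).$$
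Different components involve disjoint sets of signs, so the mixture likelihood is $\prod_{\mathcal C}\mathcal L_{\theta,\mathcal C}$.

Given $(Z_i,D_i)_{i\le n}$, the outcomes in different components are therefore independent. Their density on $\mathcal C$, relative to $P_0$, is $\mathcal L_{\theta,\mathcal C}$ divided by a normalizing constant that does not depend on $\theta$. The numerator and the constant are both at least $2^{-|\mathcal C|}$. Subadditivity of squared Hellinger distance over products gives
$$H^2\le\mathbb E\sum_{\mathcal C}4^{|\mathcal C|}\max_{(Y_i,D_i)_{i\in\mathcal C}}|\mathcal L_{1,\mathcal C}-\mathcal L_{-1,\mathcal C}|^2.\tag{B.8}$$
The expectation is over the mixture law of the covariates.

*Step 3: exact cancellation.* Let $j(i)$ be the largest $j$ for which observation $i$ is $(1,j)$-linked to another observation, with $j(i)=-1$ if there is none. Define $l(i)$ likewise on side 2. Call $i$ *exposed* if $j(i)+l(i)\ge J-1$. We claim that $\mathcal L_{1,\mathcal C}=\mathcal L_{-1,\mathcal C}$ if $\mathcal C$ contains no exposed observation.

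The signs that enter $F_j(Z_i)$ for $j>j(i)$, or $G_l(Z_i)$ for $l>l(i)$, enter no other observation. We can average each factor of $\mathcal L_{\theta,\mathcal C}$ over these signs separately. Denote this average by $\mathbb E_i$.

Every nonzero term of $\phi$ has $j+l\ge J-1>j(i)+l(i)$. It follows that $\mathbb E_i\phi(Z_i)=0$. In $\mathbb E_i[\phi\eta]$, the terms with $l>l(i)$ vanish. All other terms have $j>j(i)$, and then $\mathbb E_i[F_j\eta]=a_j\zeta_1^2$. Since $l(i)<J$, (B.6) yields
$$\mathbb E_i[\phi\eta]=\epsilon\,\zeta_1^2\sum_{l\le l(i)}\frac{G_l}{b_l}\sum_jc_{jl}=0 .$$
Symmetrically, $\mathbb E_i[\phi g]=0$. Thus $\phi$ disappears from every factor, and
$$\mathcal L_{\theta,\mathcal C}=\mathbb E_{\rm prior}\prod_{i\in\mathcal C}\{1+(1-D_i)\,\mathbb E_i\eta(Z_i)+\theta D_iY_i\,\mathbb E_ig(Z_i)\}.$$
Reversing all signs in the fields $G_l$ shows that this does not depend on $\theta$.

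*Step 4: a bound for every component.* We claim that
$$|\mathcal L_{1,\mathcal C}-\mathcal L_{-1,\mathcal C}|\le\epsilon\,(C\log^2n)^{|\mathcal C|}.\tag{B.9}$$
Expand the product defining $\mathcal L_{\theta,\mathcal C}$ into at most $(C\log^2n)^{|\mathcal C|}$ monomials in the signs. Represent each monomial by a bipartite multigraph as follows.

- Its vertices are the signs, with weight $a_j$ for a sign of $F_j$ and $b_l$ for a sign of $G_l$.
- Each factor taken from $\phi$ gives an edge. Its weight is $\epsilon$ divided by the product of the weights of its endpoints.
- Each factor taken from $\eta$ or $g$ places a mark on a vertex, with the weight of that vertex.

All weights are at most one, and the absolute coefficient of the monomial is at most the product of its edge and mark weights.

A monomial contributes to (B.9) only if it has an odd number of $g$-marks, and an even total of edge ends and marks at every vertex. Pair the edge ends and marks at each vertex arbitrarily. This splits the graph into closed walks and walks with a mark at each end, possibly of length zero. Since the number of $g$-marks is odd, some walk joins an $\eta$-mark to a $g$-mark.

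That walk has an odd number of edges. Let its vertex weights be $x_0,\dots,x_{2p+1}$. Its edges and its two marks have weight product
$$x_0x_{2p+1}\prod_{i=0}^{2p}\frac{\epsilon}{x_ix_{i+1}}=\epsilon\prod_{i=1}^{p}\Big(\frac{\epsilon}{x_{2i-1}x_{2i}}\Big)^2\le\epsilon,$$
because each ratio in parentheses is an edge weight. This proves (B.9).

*Step 5: counting.* Given the signs, the $Z_i$ are independent with density at most 2. An exposed observation belongs to a *witness* of one of three types. We bound the probability of each type for specified indices.

(a) A pair linked at level $J$ on one side. This has probability $\lesssim1/K$.

(b) A pair that is both $(1,j)$-linked and $(2,l)$-linked, with $j+l\ge J-1$. If $J=0$, this is included in (a). Otherwise $d_1=d_2=d$. Up to reflections, the two points are within $O(k_j^{-1/d})$ in $U$, within $O(k_l^{-1/d})$ in $V$, and within the smaller of these distances in $W$. The probability is therefore
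$$\lesssim\sum_{j+l\ge J-1}\frac{\min(k_j,k_l)^{q/d}}{k_jk_l}\lesssim\frac{K^{q/d}\log n}{k_0K}\lesssim\frac{\log n}{K}.$$

(c) A triple in which one point is $(1,j)$-linked to the second and $(2,l)$-linked to the third, with $j+l\ge J-1$. This has probability $\lesssim\sum_{j+l\ge J-1}(k_jk_l)^{-1}\lesssim(\log n)/(k_0K)$.

Since $k_0\ge n$, the expected number of witnesses is $\lesssim n^2(\log n)/K$.

A component of size $M$ that contains a witness of size $M_0\in\{2,3\}$ has a spanning forest rooted at the witness. There are at most $n^{M-M_0}/(M-M_0)!$ choices of the other points, and at most $M^{M-M_0}$ choices of their parents. Integrating out the leaves one at a time costs a factor $C/k_0$ for each forest edge. Also $M^{M-M_0}/(M-M_0)!\le e^M$. Combining these bounds with (B.8), Step 3 and (B.9),
$$H^2\lesssim\frac{\epsilon^2n^2\log n}{K}\sum_{M_0=2}^3\ \sum_{M\ge M_0}(C\log^4n)^M\Big(\frac n{k_0}\Big)^{M-M_0}\lesssim\frac{\epsilon^2n^2\log^{13}n}{K}\lesssim\frac1{\log n}.$$
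The series converges geometrically because $k_0\ge n\log^5n$.

The two mixtures thus have total variation distance tending to zero. For any estimator, the probability that $\theta\hat\psi\le0$, averaged over $\theta$ and the prior, is at least $1/2-o(1)$. By (B.7), the error is at least $c'\epsilon$ with average probability at least $1/2-o(1)$. $\square$

**Proof of Lemma B.7.** Repeat the preceding argument with the single field $F$, with $k_0=K$ and $\epsilon=ab$. The prior mean of $\int F^2$ is a positive constant and its variance is $O(1/K)$, so (B.7) holds. Step 2 is unchanged.

A singleton component has $\mathcal L_{\theta,\mathcal C}=1$. In any component, a monomial with nonzero mean contains an even number of signs. If it is odd in $\theta$, it contains an odd number of factors $b$, and hence an odd number of factors $a$. Its absolute coefficient is at most $ab$, which gives (B.9).

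Every component with at least two points contains a witness of type (a). Step 5 then gives $H^2\lesssim(ab)^2n^2(\log n)^{13}/K\lesssim1/\log n$, and the conclusion follows as before. $\square$
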